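# A SHORT PROOF FOR FINDING THE SPARSEST SOLUTION OF A FEASIBLE LINEAR COMPLEMENTARITY PROBLEM WITH Z-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Huang and Dai showed that, for a feasible linear complementarity problem (LCP) with a Z-matrix, an iterative method based on lower-dimensional equations reaches the least, and hence sparsest, solution after $\mu$ elimination steps, where $\mu$ is the size of the support of that solution. We give a short geometric proof: the iterates are the least elements of nested convex sets that contain the feasible set. The proof uses the Z-property through one inequality. It needs no sign analysis of the eliminated matrices, no M-matrix theory and no existence theorem for least elements. We also recover the positivity of the pivots and the bound $\mathcal O(\mu^3)$ for solving the equations, with the sign tests counted separately. Finally, we condense the convergence proof of the same authors' fixed point method, which starts from a feasible point and uses a restricted step size.

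**Key words:** *linear complementarity problem, Z-matrix, least element, sparse solution*

**Mathematics Subject Classification:** *90C33, 65K15*

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, write $\mathbf w(\mathbf x):=A\mathbf x+\mathbf q$. The *linear complementarity problem* LCP$(A,\mathbf q)$ asks for a point $\mathbf x$ of the feasible set

$$\mathrm{FEA}(A,\mathbf q):=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge\mathbf 0,\ \mathbf w(\mathbf x)\ge\mathbf 0\}$$

with $\mathbf x^\top\mathbf w(\mathbf x)=0$. We refer to [3, 11] for the general theory, and to Chen and Xiang [2] for solutions with few non-zero entries.

If $A$ is a Z-matrix and the problem is feasible, then the feasible set has a least element, and this element is a sparsest solution [3, 4, 12]. Chandrasekaran [1] solved such problems by enlarging an index set with the indices of violated constraints. Tamir [12] gave a nonlinear extension, and Mangasarian [9] reduced the problem to one linear program. For symmetric positive definite Z-matrices, Martínez-Rubio *et al.* [10] analyzed growing supports by means of projected gradient descent.

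Li, Huang and Dai [8] studied a method of Chandrasekaran's type, called iLD. Their main result [8, Theorems 3.7 and 3.11] is that it ends at the least solution. Their proof follows the signs of the coefficients through two elimination procedures, using four inductive lemmas. They also proved the monotone convergence of a fixed point method [8, Theorem 4.4].

This paper gives simpler proofs of these known results. For a feasible LCP with a Z-matrix, we do the following.

(i) We prove the main result of [8] from two elementary facts. A ray contained in the nonnegative orthant has a nonnegative direction, and an interval that avoids zero lies on one side of it. No result about complementarity problems or M-matrices is assumed.

(ii) We deduce the formulation in [8] in terms of Gaussian elimination, together with the operation count.

(iii) We shorten the convergence proof of the fixed point method, for a range of step sizes that includes the one in [8].

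Section 2 fixes the notation. Section 3 contains (i) and (ii), and Section 4 contains (iii). Section 5 compares the argument with earlier ones and credits its ingredients, and Section 6 concludes.

## 2 Preliminaries

Let $[n]:=\{1,\dots,n\}$, and let $S^c:=[n]\setminus S$ for $S\subseteq[n]$. Subvectors and submatrices are written $\mathbf x_S$ and $A_{ST}$, and $A_{\cdot S}:=A_{[n]S}$. Vector inequalities are componentwise, and $\mathbb R^n_+$ is the nonnegative orthant. The *support* of a vector is the set of indices of its non-zero entries. As in [8], put

$$\Upsilon:=\{i\in[n]:q_i<0\},\qquad \Omega:=\{i\in[n]:a_{ii}>0\}.$$

**Definition 2.1.** A point $\mathbf u\in X\subseteq\mathbb R^n$ is the *least element* of $X$ if $\mathbf u\le\mathbf z$ for all $\mathbf z\in X$.

**Definition 2.2.** We call $A=(a_{ij})$ a *Z-matrix* if $a_{ij}\le0$ whenever $i\ne j$.

Dropping the off-diagonal terms shows that a Z-matrix satisfies

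$$(A\mathbf v)_i\le a_{ii}v_i,\qquad\forall\,\mathbf v\in\mathbb R^n_+,\ i\in[n]. \tag{2.1}$$

This is the only property of Z-matrices that we use.

## 3 The Method Based on Lower-Dimensional Equations

For $S\subseteq[n]$, keep one inequality from each complementary pair and define

$$K(S):=\{\mathbf z\in\mathbb R^n:\ \mathbf w_S(\mathbf z)\ge\mathbf 0,\ \mathbf z_{S^c}\ge\mathbf 0\}.$$

This set is convex and contains $\mathrm{FEA}(A,\mathbf q)$, and $K(\emptyset)=\mathbb R^n_+$. Note that no sign condition is imposed on $\mathbf z_S$.

If $A_{SS}$ is nonsingular, let $\mathbf x^S\in K(S)$ be the unique point with

$$\mathbf w_S(\mathbf x^S)=\mathbf 0,\qquad \mathbf x^S_{S^c}=\mathbf 0. \tag{3.1}$$

The empty matrix counts as nonsingular, so $\mathbf x^\emptyset=\mathbf 0$.

**Lemma 3.1.** *If $\emptyset\ne K(S)\subseteq\mathbb R^n_+$, then $A_{SS}$ is nonsingular and $\mathbf x^S$ is the least element of $K(S)$.*

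*Proof.* Fix $\mathbf y\in K(S)$. If $(A\mathbf d)_S\ge\mathbf 0$ and $\mathbf d_{S^c}\ge\mathbf 0$, then $\mathbf y+t\mathbf d\in K(S)\subseteq\mathbb R^n_+$ for all $t\ge0$, and so $\mathbf d\ge\mathbf 0$.

If $A_{SS}\mathbf d_S=\mathbf 0$ and $\mathbf d_{S^c}=\mathbf 0$, this applies to both $\mathbf d$ and $-\mathbf d$, giving $\mathbf d=\mathbf 0$. Thus $A_{SS}$ is nonsingular. For $\mathbf z\in K(S)$, it applies to $\mathbf d=\mathbf z-\mathbf x^S$, giving $\mathbf z\ge\mathbf x^S$. $\square$

The next lemma shows that adding the index of a violated constraint shrinks $K(S)$.

**Lemma 3.2.** *Let $A$ be a Z-matrix and $\mathrm{FEA}(A,\mathbf q)\neq\emptyset$. If $K(S)\subseteq\mathbb R^n_+$, $i\notin S$ and $w_i(\mathbf x^S)<0$, then $i\in\Omega$ and*

$$K(S\cup\{i\})\subseteq\{\mathbf z\in K(S):\ z_i>0\}.$$

*Proof.* Let $\mathbf z\in K(S\cup\{i\})$ satisfy $z_i\ge0$; any feasible point is such a $\mathbf z$. Then $\mathbf z\in K(S)$, so $\mathbf z\ge\mathbf x^S$ by Lemma 3.1. Since $x^S_i=0$, inequality (2.1) gives

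$$0<w_i(\mathbf z)-w_i(\mathbf x^S)=\big(A(\mathbf z-\mathbf x^S)\big)_i\le a_{ii}z_i. \tag{3.2}$$

Hence $a_{ii}>0$ and $z_i>0$.

The values of the $i$-th coordinate on the convex set $K(S\cup\{i\})$ therefore form an interval that contains a positive number but not zero. So every point of this set has a positive $i$-th coordinate, and consequently lies in $K(S)$. $\square$

We now state the method [8, Algorithm 3.13]. In [8], the vector $\mathbf q$ is overwritten as the elimination proceeds. Here $A$ and $\mathbf q$ always denote the original data, and Proposition 3.5 relates the two descriptions.

**Algorithm 3.3.** (iLD)

(S0) Set $S:=\Upsilon$.

(S1) Compute $\mathbf x^S$ by solving $A_{SS}\mathbf x_S=-\mathbf q_S$.

(S2) If $w_i(\mathbf x^S)\ge0$ for all $i\in\Omega\setminus S$, return $\mathbf x^S$. Otherwise, add to $S$ any $i\in\Omega\setminus S$ with $w_i(\mathbf x^S)<0$, and go to (S1).

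**Theorem 3.4.** *Let $A$ be a Z-matrix and $\mathrm{FEA}(A,\mathbf q)\ne\emptyset$. For any choices in (S2), the following hold.*

(i) *Each matrix $A_{SS}$ in (S1) is nonsingular, the support of $\mathbf x^S$ is exactly $S$, and the iterates are nondecreasing.*

(ii) *Algorithm 3.3 terminates at the least element of $\mathrm{FEA}(A,\mathbf q)$, and this point is the unique sparsest solution of LCP$(A,\mathbf q)$.*

*Proof.* (i) Consider the property

$$K(S)\subseteq\{\mathbf z\in\mathbb R^n_+:\ z_j>0\text{ for all }j\in S\}. \tag{3.3}$$

It holds for $S=\emptyset$. By Lemma 3.2, it is preserved when an index $i$ with $w_i(\mathbf x^S)<0$ is added. The initial set $\Upsilon$ can be built by such additions in any order. Indeed, under (3.3) we have $\mathbf x^S\ge\mathbf 0$, so (2.1) gives $w_i(\mathbf x^S)\le q_i<0$ for $i\in\Upsilon\setminus S$.

Thus (3.3) holds throughout. By Lemma 3.1, $A_{SS}$ is nonsingular and $\mathbf x^S$ is the least element of $K(S)$. Its support is $S$ by (3.1) and (3.3). As the sets $K(S)$ shrink, their least elements are nondecreasing.

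(ii) The algorithm stops because $S$ grows. The final $\mathbf x^S$ is feasible, since by Lemma 3.2 any index with $w_i(\mathbf x^S)<0$ would lie in $\Omega\setminus S$. It solves the LCP by (3.1), and it is the least feasible point because $\mathrm{FEA}(A,\mathbf q)\subseteq K(S)$. In particular, the support of every solution contains $S$. A solution with support exactly $S$ satisfies the equations (3.1), and so equals $\mathbf x^S$. $\square$

It remains to translate this theorem into the notation of elimination. Procedures 1 and 2 of [8] apply Gauss–Jordan elimination to the array $(A_{\cdot\Omega}\mid\mathbf q)$, whose columns we label by their original indices. They pivot at $(i,i)$, first for every $i\in\Upsilon$, and then for one new index $i$ at a time whose entry in the last column is negative. They stop when there is no such index. Let $\mathbf q^S$ be the last column after the pivots indexed by $S$.

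**Proposition 3.5.** *Let $A$ be a Z-matrix and $\mathrm{FEA}(A,\mathbf q)\neq\emptyset$, and let $\mu$ be the size of the support of the least solution.*

(i) *Every pivot is positive, and at every stage*

$$\mathbf q^S_S=-\mathbf x^S_S,\qquad \mathbf q^S_{S^c}=\mathbf w_{S^c}(\mathbf x^S). \tag{3.4}$$

(ii) *The elimination stops after exactly $\mu$ pivots. The vector equal to $-\mathbf q^S_S$ on the final set $S$, and to zero elsewhere, is the least and sparsest solution.*

(iii) *All the systems in (S1) can be solved with a total of $\mathcal O(\mu^3)$ arithmetic operations.*

*Proof.* (i) We use induction on the number of pivots. Regard row $j$ as an affine function on $\{\mathbf z:\mathbf z_{\Omega^c}=\mathbf 0\}$, initially equal to $w_j$. After the pivots indexed by $S$, the columns in $S$ are the corresponding unit vectors. Row $j$ is a linear combination of the functions $w_h$, $h\in S$, if $j\in S$, and is $w_j$ plus such a combination otherwise. Evaluating the rows at $\mathbf x^S$ gives (3.4).

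The next index $i$ has $w_i(\mathbf x^S)<0$, either by (3.4) or because $i\in\Upsilon$. As in the proof of Theorem 3.4, $i\in\Omega$ and $T:=S\cup\{i\}$ satisfies (3.3). Let $\pi$ be the current entry at $(i,i)$. Evaluating row $i$ at $\mathbf x^T$ gives $\pi x^T_i+w_i(\mathbf x^S)=0$. Since $x_i^T>0$, we get $\pi>0$.

(ii) By (3.4), the elimination is a run of Algorithm 3.3 with one pivot for each index of the final set. Now apply Theorem 3.4.

(iii) Order $S$ by time of entry. All leading principal submatrices of $A_{SS}$ are then nonsingular, so it has an LU factorization. Extending the factors by the $k$-th row and column and computing the new iterate takes four triangular solves and one inner product, that is, $\mathcal O(k^2)$ operations. Sum over $k\le\mu$. $\square$

**Remark 3.6.** (i) Proposition 3.5 (ii) is [8, Theorem 3.7] when the final set is $\Upsilon$, and [8, Theorem 3.11] otherwise.

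(ii) The bound $\mathcal O(\mu^3)$ in [8, Remark 3.14] must be read as the cost of solving the equations. Forming $\Upsilon$ and $\Omega$ and performing the tests in (S2) take a further $\mathcal O(n+|\Omega|\mu^2)$ operations. With the data given as arrays, the total cost cannot be bounded in terms of $\mu$ alone. For example, if $A$ is the identity and $-\mathbf q$ is a coordinate vector, then $\mu=1$, but the non-zero entry must still be located among $n$ entries.

## 4 The Fixed Point Method

Inequality (2.1) also handles the second method of [8]. The argument below is that of [8, Lemma 4.3 and Theorem 4.4], with the case distinctions merged.

Put $\alpha_i:=\max\{a_{ii},0\}$. For $\gamma>0$, define a continuous map $\mathbf h$ on $\mathbb R^n_+$ by

$$h_i(\mathbf x):=\frac{\gamma\,x_i\,w_i(\mathbf x)}{1+\alpha_ix_i},\qquad i\in[n].$$

The iteration of [8, Algorithm 4.2] is

$$\mathbf x^{k+1}:=\mathbf x^k-\mathbf h(\mathbf x^k). \tag{4.1}$$

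We omit its stopping test, since the sequence is constant once it reaches a solution.

**Theorem 4.1.** *Let $A$ be a Z-matrix and $\mathbf x^0\in\mathrm{FEA}(A,\mathbf q)$. Suppose that $0<\gamma\le1$ and $\gamma q_i\le1$ for all $i\in[n]$. Then the iterates (4.1) are feasible and nonincreasing, and they converge to a solution of LCP$(A,\mathbf q)$ whose support is contained in that of $\mathbf x^0$.*

*Proof.* Let $\mathbf x$ be feasible, so that $\mathbf h:=\mathbf h(\mathbf x)\ge\mathbf 0$. Applying (2.1) to $\mathbf x$ and to $\mathbf h$ gives, for every $i$,

$$\gamma w_i(\mathbf x)\le\gamma\alpha_ix_i+\gamma q_i\le1+\alpha_ix_i
\qquad\text{and}\qquad
(A\mathbf h)_i\le\alpha_ih_i\le w_i(\mathbf x).$$

The first inequality yields $\mathbf x-\mathbf h\ge\mathbf 0$, and the second yields $\mathbf w(\mathbf x-\mathbf h)\ge\mathbf 0$. So the iterates are feasible and nonincreasing, and they converge to a feasible point $\mathbf x^*$ with $\mathbf 0\le\mathbf x^*\le\mathbf x^0$. Passing to the limit in (4.1) gives $\mathbf h(\mathbf x^*)=\mathbf 0$, that is, $x_i^*w_i(\mathbf x^*)=0$ for all $i$. $\square$

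## 5 Comparison with Earlier Proofs

We know of three other routes to Theorem 3.4.

*Elimination.* This is the route of [8] and of the classical analysis of Chandrasekaran's method [1], [11, Section 8.1]; see also [7, Lemma 7.2]. The shortest version known to us eliminates one variable with $q_i<0$ and uses induction on $n$. It must check that:

- the pivot is positive;
- the Schur complement is a Z-matrix;
- feasible points remain feasible for the reduced problem;
- back substitution preserves feasibility, complementarity and leastness;
- the reduced problems produce the iterates of the algorithm.

Our proof of Theorem 3.4 forms no reduced problem. Its induction carries the single inclusion (3.3), stated in the original data, and its inductive step needs only the estimate (3.2).

*M-matrices.* One can show inductively that each $A_{SS}$ maps some nonnegative vector to a positive vector. The Fiedler–Pták theorem [5] then says that the Z-matrix $A_{SS}$ has a nonnegative inverse. Lemma 3.1 avoids both the construction of these vectors and the appeal to that theorem.

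*Least elements.* One can first establish the existence of least elements, as in [4, 12], and then identify the iterates with least solutions of subproblems. Here their existence is a conclusion, and neither closure under componentwise minima nor compactness is needed.

The ingredients of our argument have precedents. Growing the index set is Chandrasekaran's idea [1]. The set $K(S)$ is the relaxation, familiar from the dual simplex method, in which only the nonbasic variables are required to be nonnegative. Lemma 3.1 is an elementary case of the link between least elements and nonnegative inverses studied by Cottle and Veinott [4]. Obtaining a contradiction at a point where a coordinate vanishes is a standard device for Z-matrices, used for example by Foniok, Fukuda and Klaus [6, Theorem 5.4]. Our contribution is to reduce the whole analysis to the inclusion in Lemma 3.2. We have not seen the theorem proved in this way.

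## 6 Conclusions

For a feasible LCP with a Z-matrix, the index sets $S_1\subset\dots\subset S_\mu$ of the pivots of iLD give a chain

$$\mathbb R^n_+=K(\emptyset)\supseteq K(S_1)\supseteq\dots\supseteq K(S_\mu)\supseteq\mathrm{FEA}(A,\mathbf q).$$

Since each set lies in the orthant, its equations have a unique solution, and that solution is its least element. The first feasible iterate is therefore the least solution of the LCP. Both lemmas use the fact that $\mathbf w$ is affine, so an extension to tensor complementarity problems, as proposed in [8], would need further arguments.

## References

[1] R. Chandrasekaran, A special case of the complementary pivot problem, *Opsearch* 7 (1970) 263–268.

[2] X. Chen and S. Xiang, Sparse solutions of linear complementarity problems, *Math. Program.* 159 (2016) 539–556.

[3] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

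[4] R.W. Cottle and A.F. Veinott, Jr., Polyhedral sets having a least element, *Math. Program.* 3 (1972) 238–249.

[5] M. Fiedler and V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, *Czechoslovak Math. J.* 12 (1962) 382–400.

[6] J. Foniok, K. Fukuda and L. Klaus, Combinatorial characterizations of K-matrices, *Linear Algebra Appl.* 434 (2011) 68–80; arXiv:0911.2171.

[7] J. Garg and L.A. Végh, A strongly polynomial algorithm for linear exchange markets, arXiv:1809.06266.

[8] Y.-F. Li, Z.-H. Huang and N. Dai, Two methods for finding a sparse solution of the linear complementarity problem with Z-matrix, *Pac. J. Optim.* 19 (2023) 119–139.

[9] O.L. Mangasarian, Linear complementarity problems solvable by a single linear program, *Math. Program.* 10 (1976) 263–270.

[10] D. Martínez-Rubio, E. Wirth and S. Pokutta, Accelerated and sparse algorithms for approximate personalized PageRank and beyond, arXiv:2303.12875.

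[11] K.G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.

[12] A. Tamir, Minimality and complementarity properties associated with Z-functions and M-functions, *Math. Program.* 7 (1974) 17–31.
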